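# The Price of a Stale Threshold: A Logarithmic Heavy-Traffic Delay Penalty for JBT-$d$ with Identical Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

The join-below-threshold policy JBT-$d$ resets its threshold every $T$ slots to the shortest of $d$ sampled queues. It is known to be heavy-traffic delay optimal for every fixed $T$. We study large $T$ for $N$ identical servers with bounded arrivals and bounded, non-constant service. For fixed $N$ and capacity slack $\epsilon\to0$, the policy remains optimal if and only if $\epsilon^2T\to0$. Our main result gives the cost of very rare updates. Fix $d$ and the service distribution, and let $T\to\infty$, then $\epsilon\to0$, then $N\to\infty$. The ratio of the mean backlog to that of the resource-pooled system is then asymptotic to $\rho_d\ell_N$. Here $\ell_N$ is an explicit quantity between $\log N$ and $2\log N+O(1)$, and $\rho_d$ solves $(1-\rho)e^{\rho}=1-1/(dh_d)$, where $h_d$ is the $d$-th harmonic number. The loss is therefore unbounded in $N$. It arises because the threshold is sampled from queues that it has itself pushed up.

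## 1 Introduction

In pull-based load balancing, a server reports to the dispatcher when its queue is at or below a threshold, and new jobs go to servers that have reported. A good threshold depends on the load. Zhou, Wu, Tan, Sun and Shroff [1] proposed to learn it from the queues. Every $T$ slots, their policy JBT-$d$ samples $d$ servers and takes the shortest sampled queue as the new threshold.

They proved that JBT-$d$ is heavy-traffic delay optimal for identical servers and any fixed $T$ and $d$. Their simulations show little sensitivity to $T$, and they leave the precise roles of the two parameters open. It is tempting to conclude that even very rare updates are harmless, since an old sample of the steady state is still a sample of the steady state. We therefore ask: *what does JBT-$d$ lose when its threshold is almost never refreshed?*

Our contributions are as follows. All of them concern identical servers with bounded arrivals and bounded, non-constant service.

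- We find the loss exactly, for fixed $d$, in the iterated limit $T\to\infty$, $\epsilon\to0$, $N\to\infty$ (Theorem 1). With a fixed service distribution and arrival variance $O(N)$, the mean delay is $(2\rho_d+o(1))\log N$ times the optimum. The constant is $\rho_1=1$ for one sample and $\rho_2\approx0.653$ for two.
- To prove this, we describe the steady state under a fixed threshold when $\epsilon\to0$ and then $N\to\infty$ (Propositions 1 and 2). The queues form an exponential profile on one side of the threshold, and servers idle when the average queue is only slightly below it.
- For fixed $N$, we find the update period at which optimality is lost. The excess backlog has order $\min\{\sqrt T,1/\epsilon\}$, up to an additive constant (Theorem 2).

Section 2 sets up the model, Section 3 states the results, and Section 4 proves them. Three supporting lemmas are proved in the Appendix.

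### 1.1 Related work: fixed versus sampled thresholds

**Fixed thresholds:** The closest work is that of Zhou, Tan and Shroff [2], who settled a conjecture of Kelly and Laws [3]. For fixed $N$, a constant threshold is not heavy-traffic optimal, while a threshold between $K\log(1/\epsilon)$ and $o(1/\epsilon)$ is, for a suitable $K$. They also proved moment bounds and state-space collapse onto a union of two orthants. We reprove these two facts in the uniform form that we need. The thresholds selected by rare sampling have order $1/\epsilon$, a scale on which [2] does not determine the delay.

**Sampled information:** Old samples can cause herding under push-based policies [4]. Luo and Zubeldia [5, 6] proved steady-state optimality of periodic push-based policies for periods $o(\epsilon^{-1/2})$. Mendelson and Kuang [7] proved finite-horizon diffusion optimality with sparse reports. Our loss has a different source from herding: the dispatcher always knows which queues are below the threshold, and only the threshold is old.

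**Reflected particle systems:** Near a fixed threshold, the queues resemble Brownian particles that interact through their local times at a critical strength. Baker, Hambly and Jettkant [8] studied the mean-field limits of such systems, including the exponential stationary profiles of the critical case. Atar [9] treated the subcritical case. We need steady-state estimates for a system that has a second boundary and that crosses between two orthants, and we derive them directly.

**Methods:** We use the drift method [10, 11] and the basic adjoint relationship [12], the latter in an inequality form like that of [13]. Lemma 2(b) is a decomposition of Fuhrmann–Cooper type [14], obtained by transforms as in [15]. Identity (8) is related to the Puri–Rubin characterization of the exponential law [16].

### 1.2 Notations

For $\mathbf x\in\mathbb R^N$, let $\operatorname{av}(\mathbf x)=\frac1N\sum_nx_n$ and $\mathbf x_\perp=\mathbf x-\operatorname{av}(\mathbf x)\mathbf 1$. Scalar functions act on vectors coordinatewise. The closed positive and negative orthants are $O_+$ and $O_-$. We use the operators
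$$\partial_\Sigma=\sum_n\partial_n,\qquad \Delta_\perp=\sum_n\partial_n^2-\tfrac1N\partial_\Sigma^2,\qquad B_j=N\partial_j-\partial_\Sigma .$$
Both $\Delta_\perp$ and $B_j$ treat functions of $\operatorname{av}(\mathbf x)$ as constants. We write $\pi(F)=\int F\,d\pi$ and $\pi(F;E)=\int_EF\,d\pi$. The variables $\mathsf e,\mathsf e_1,\mathsf e_2,\dots$ are independent unit exponentials, and $h_d=\sum_{k\le d}1/k$. Positive constants $c,C$ may change from line to line.

## 2 Model and Definitions

### 2.1 Model Description

We use the slotted model of [1] with $N\ge2$ identical servers.

**Assumption 1 (Arrival Process).** The batch sizes $A(t)$ are i.i.d. on $\{0,\dots,A_{\max}\}$, with mean $\lambda=N\mu-\epsilon$ and $\mathbb P(A=0)>0$. Their variance tends to $\sigma^2$ as $\epsilon\to0$, and $A_{\max}$ does not depend on $\epsilon$.

**Assumption 2 (Service Process).** The offered services $S_n(t)$ are i.i.d. over $n$ and $t$ and independent of the arrivals. They take values in $\{0,\dots,S_{\max}\}$, with mean $\mu$ and variance $\nu^2>0$. Their law does not depend on $\epsilon$.

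Each batch joins a single queue. If $A_n(t)$ is the number of jobs that join queue $n$, then
$$Q_n(t+1)=[Q_n(t)+A_n(t)-S_n(t)]^+=Q_n(t)+A_n(t)-S_n(t)+U_n(t),$$
where $U_n(t)$ is the unused service. Put $W=\sum_nQ_n$, $S=\sum_nS_n$, $U=\sum_nU_n$ and $D=\|\mathbf Q_\perp\|$. A prime on a state variable denotes its value in the next slot.

Given a threshold $r$, the memory is $\mathcal M=\{n:Q_n\le r\}$. The batch joins a uniform member of $\mathcal M$, or a uniform server if $\mathcal M$ is empty. Let $p_n$ be the resulting probability that it joins queue $n$. A slot is *mixed* if $0<|\mathcal M|<N$. In all other slots, routing is uniform.

**Definition 1 (JBT-$d$).** At each time $kT$, the threshold is reset to the shortest queue length among $d\le N$ distinct servers chosen uniformly at random.

### 2.2 Definitions

Let $\overline{\mathbb E}$ denote steady-state expectation averaged over the $T$ slots of a period. Let $q$ be the stationary length of the resource-pooled queue, which has arrivals $A(t)$ and service $S(t)$.

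**Definition 2 (Gap and Ratio).** Set $\mathrm{Gap}=\overline{\mathbb E}W-\mathbb Eq\ge0$ and $\mathrm{Ratio}=\overline{\mathbb E}W/\mathbb Eq$. The policy is *heavy-traffic delay optimal* if $\epsilon\,\mathrm{Gap}\to0$ as $\epsilon\to0$.

By Little's law, Ratio is also the ratio of mean delays. Define
$$\zeta=\sigma^2+N\nu^2,\qquad w=\frac{\zeta}{2N\epsilon},\qquad \kappa=\frac{\zeta}{N(\zeta+N^2\mu^2)}<\frac1N,\qquad \ell=\ell_N=\log\frac1\kappa .$$
Asymptotically, $w$ is the pooled backlog per server. The number $\kappa$ is the variance per slot of the average queue, divided by the variance per slot of $\mathbf Q$ in a direction orthogonal to $\mathbf 1$.

If the service law does not depend on $N$, then $\log N\le\ell_N\le2\log N+O(1)$. If also $\sigma^2=O(N)$, then $\ell_N=2\log N+O(1)$.

**Definition 3 (Limit Pair).** Fix $N$. For a threshold $r$ that is never updated, let $\mathbf X=(\mathbf Q-r\mathbf 1)/w$ in steady state. Define a probability law on pairs $(\mathbf x,j)$ by
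$$\beta_\epsilon(\phi)=\epsilon^{-1}\,\mathbb E\sum_jU_j\,\phi(\mathbf X,j).$$
A *limit pair at level* $R\in[0,\infty)$ is a weak limit $(\pi,\beta)$ of the law of $\mathbf X$ and of $\beta_\epsilon$, along a sequence with $\epsilon\to0$ and $r/w\to R$.

Thus $\pi$ describes a typical slot, and $\beta$ describes a slot in which server $j$ wastes service. We write $g=\operatorname{av}(\mathbf x)$ and $m_k=\operatorname{av}(\mathbf x^k)$.

## 3 Main Results

### 3.1 The Cost of Rare Updates

Let $\rho_d$ be the unique solution in $(0,1]$ of
$$(1-\rho)e^{\rho}=1-\frac1{dh_d}.\tag{1}$$

**Theorem 1.** *Fix $d\ge1$. For each $N$, take a system that satisfies Assumptions 1 and 2. Suppose that $\ell_N=O(\log N)$, as holds whenever the service law does not depend on $N$. Then, under JBT-$d$,*
$$\lim_{N\to\infty}\ \limsup_{\epsilon\to0}\ \limsup_{T\to\infty}\ \left(\Big|\frac{\mathrm{Ratio}}{\ell_N}-\rho_d\Big|+\overline{\mathbb E}\Big|\frac{r}{w\ell_N}-\rho_d\Big|\right)=0 .$$

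If the two inner limits are exchanged, Ratio tends to $1$ for every $N$ [1].

*Table 1: The constant in Theorem 1.*

| $d$ | 1 | 2 | 3 | 5 | 10 | $d\to\infty$ |
|---|---|---|---|---|---|---|
| $\rho_d$ | 1 | 0.653 | 0.507 | 0.369 | 0.241 | $\sim\sqrt{2/(d\log d)}$ |

*Proof sketch of Theorem 1.* Measure queue lengths in units of $w$. The queues lie on one side of the threshold $R$, at exponentially distributed distances with mean $|g|$. When they lie below it, a fraction of about $e^{-R/|g|}$ of them reaches zero. This fraction passes $\kappa$ at $|g|=R/\ell$, and idling then stops the average queue from falling further. Hence $g\approx\mathsf e-R/\ell$.

If $R\ll\ell$, the queues are almost always above the threshold. Even the shortest sampled queue then raises it. The threshold keeps climbing until the upward and downward corrections balance, which happens at $R=\rho_d\ell$. The full proof is in Section 4.3. ∎

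**Remark 1.** A variant suggested in [1] samples all servers and uses their average as the threshold. Theorem 1 holds for this variant with constant $1$, as shown at the end of Section 4.3. To leading order, averaging all $N$ queues is therefore no better than sampling one.

### 3.2 The System under a Fixed Threshold

In the next two statements, $N\to\infty$ and $\ell=O(\log N)$. For each $N$, $(\pi,\beta)$ is any limit pair at a level $R=R_N>0$.

**Proposition 1.**

*(a) If $\liminf R/\ell>0$, then $\beta\big(|g|\le(1-\eta)R/\ell\big)\to0$ for every $\eta\in(0,1)$.*

*(b) If $R/\ell\to\rho\in[0,\infty)$, then $\pi(m_2)$ stays bounded, and under $\pi$ we have $g\Rightarrow\mathsf e-\rho$.*

**Proposition 2.** *If $R/\ell\to\rho\in[0,\infty)$, then under $\pi$, for each fixed $d$,*
$$(x_1,\dots,x_d)\Rightarrow(\mathsf e-\rho)\,(\mathsf e_1,\dots,\mathsf e_d).$$

### 3.3 The Longest Period That Preserves Optimality

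**Theorem 2.** *Fix $N$ and a family of systems that satisfies Assumptions 1 and 2. There are $c,C,\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$, $T\ge1$ and $1\le d\le N$, JBT-$d$ satisfies*
$$c\min\{\sqrt T,1/\epsilon\}-C\le\mathrm{Gap}\le C\min\{\sqrt T,1/\epsilon\}.$$
*In particular, JBT-$d$ with $T=T(\epsilon)$ is heavy-traffic delay optimal if and only if $\epsilon^2T\to0$.*

The analysis in [1] uses one slot per period in which shorter queues are strictly preferred. An unbalanced system in fact has order $\sqrt T$ such slots or more on average, because the sampled queue keeps returning to the threshold. This is the source of the upper bound.

## 4 Proof of Main Results

We begin with three lemmas, which are proved in the Appendix. Let $\mathcal F_t$ denote the history at the start of slot $t$.

**Lemma 1.** *Fix $N$ and let $\epsilon$ be small. The following hold under JBT-$d$ and under a fixed threshold, with constants independent of $\epsilon,T,d,r$.*

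*(a) $\mathbf Q_\perp\cdot\mathbf p\le-cD\,\mathbf 1\{\text{mixed}\}$, and $D'\le\tilde D:=\|(\mathbf Q+\mathbf A-\mathbf S)_\perp\|$.*

*(b) $\mathbb E[\|\mathbf Q'\|^2\mid\mathcal F_t]\le\|\mathbf Q\|^2+C$. There is a unique steady state, and in it $\mathbb Ee^{c\epsilon W}\le C$ in every slot. Under a fixed threshold, the chain converges to its steady state from every initial state.*

*(c) $\overline{\mathbb E}U=\epsilon$, $\ \epsilon\,\mathbb Eq\to\zeta/2$, and $\mathrm{Gap}=\overline{\mathbb E}[WU]/\epsilon+O(1)$.*

**Lemma 2.** *Fix $N$. Every sequence with $\epsilon\to0$ and $r/w\to R\ge0$ has a subsequence that defines a limit pair, with convergence of all moments. Every limit pair has the following properties.*

*(a) $\pi$ is exchangeable and is carried by $(O_+\cup O_-)\cap\{\mathbf x\ge-R\mathbf 1\}$. Under $\beta$ we have $x_j=-R$, and $\mathbf x\in O_-$ if $R>0$.*

*(b) The law of $g$ under $\pi$ is its law under $\beta$ convolved with the law of $\mathsf e$.*

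*(c) Let $F\in C^2(\mathbb R^N)$, with $F$ and its first two derivatives polynomially bounded on $\{\mathbf x\ge-(R+1)\mathbf 1\}$. Suppose that $\pm B_jF\le0$ on $O_\pm\cap\{x_j=0\}$ for every $j$. Then*
$$\pi(\mathcal LF)+\kappa\,\beta(N\partial_jF)\ge0,\qquad \mathcal L=\Delta_\perp+\kappa(\partial_\Sigma^2-\partial_\Sigma).\tag{2}$$

*(d) $\pi(x_1=-R)=0$.*

**Lemma 3.** *If $R>0$, then $\pi(m_2;O_+)\le4$. If also $\kappa R\le1$, then $\pi(m_2;O_-)\le3\pi(g^2)$.*

Suppose that $F$ vanishes to second order on $O_+$. In the coordinates $\mathbf y=-\mathbf x$, the boundary condition in Lemma 2(c) reads $B_jF\le0$ on $\{\mathbf y\ge0,\ y_j=0\}$, and (2) reads
$$\kappa\,\beta(N\partial_jF)\le\pi\big(\Delta_\perp F+\kappa\partial_\Sigma^2F+\kappa\partial_\Sigma F\big).\tag{3}$$
In Sections 4.1 and 4.2, constants do not depend on $N$.

### 4.1 Proof of Proposition 1

**Part (a).** Put $\rho=R/\ell$, $\mathbf z=-\mathbf x/\rho$ and $\bar z=\operatorname{av}(\mathbf z)$. On the part of the support that lies in $O_-$, we have $\mathbf z\in[0,\ell]^N$.

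Choose $b\in(1-\eta,1)$, then $\theta\in(1,1/b)$, and then $s>0$ with $\theta b<e^{-sb}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1-\eta]$ and equal to $0$ on $[b,\infty)$. Define
$$f(z)=\big(e^{\theta z}-1-\theta z-\tfrac12\theta^2z^2\big)\mathbf 1\{z\ge0\},\qquad\Phi=\operatorname{av}f(\mathbf z),\qquad\Psi=\operatorname{av}(e^{-s\mathbf z}),$$
$$F=\chi(\bar z)\,\Phi\,e^{-\alpha\Psi},\qquad\alpha=\theta/(s^2b).$$
This function is $C^2$, has the required growth, and vanishes to second order on $O_+$. All derivatives below are in $\mathbf z$, and all estimates are for $\mathbf z\in[0,\ell]^N$ with $\bar z\le b$.

At $z_j=0$ we have $B_j\Phi=-\operatorname{av}f'(\mathbf z)\le-\theta\Phi$ and
$$B_j(-\alpha\Psi)=\alpha s(1-\Psi)\le\alpha s^2b=\theta .$$
Hence $B_jF\le0$. After rescaling, (3) gives
$$\kappa\rho\,\beta(N\partial_jF)\le\pi\big(\Delta_\perp F+\kappa\partial_\Sigma^2F+\kappa\rho\,\partial_\Sigma F\big).\tag{4}$$

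Since $f',f''\le C(1+f)$,
$$\Delta_\perp F=\chi e^{-\alpha\Psi}\Big[\operatorname{av}f''(\mathbf z)-\alpha s^2\Psi\Phi+O\big((1+\Phi)/N\big)\Big].$$
By Jensen's inequality, $\alpha s^2\Psi\ge\theta e^{-sb}/b>\theta^2$. Also $f''\le\theta_1f+C$ for any fixed $\theta_1>\theta^2$. Therefore $\Delta_\perp F\le C$ for large $N$.

Convexity of $f$ gives $\Phi\le\bar zf(\ell)/\ell$. It follows that $|\partial_\Sigma F|+|\partial_\Sigma^2F|\le Cf(\ell)/\ell$. At $z_j=\ell$ it also follows that
$$N\partial_jF\ge e^{-\alpha\Psi}\big(\chi f'(\ell)+\chi'\Phi\big)\ge f(\ell)\,(c\chi-C/\ell).$$
Substituting these bounds into (4) and dividing by $\kappa\rho f(\ell)$, we obtain
$$c\,\beta(\chi)\le\frac{C}{\kappa\rho f(\ell)}+\frac{C(1+1/\rho)}{\ell}.$$
Now $\rho$ is bounded below, and $\kappa f(\ell)\sim e^{(\theta-1)\ell}\to\infty$. Hence $\beta(\chi)\to0$, which proves (a).

**Part (b).** Fix $K$ with $R\le K\ell$ for all large $N$. Put $\mathbf y=-\mathbf x$ and $\bar y=-g$. For fixed $\theta>0$ and $b>1/\theta$, define
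$$\phi=\operatorname{av}(e^{\theta\mathbf y}),\qquad G=[(\bar y-b)^+]^3e^{-\theta m_2/(2\bar y)},\qquad F=(\phi-1)\,G .$$
At $y_j=0$ we have $B_j\phi=-\theta(\phi-1)$ and $B_jm_2=-2\bar y$. Thus $B_jF=0$, and (3), applied to $\pm F$, is an equality.

We have $\Delta_\perp\phi=(1-\frac1N)\theta^2\phi$ and $\Delta_\perp m_2=2(1-\frac1N)$. On $[0,R]^N$ we also have $(\nabla\phi)_\perp\cdot(\nabla m_2)_\perp\le2\theta R\phi/N$. Since $R=O(\log N)$, for large $N$
$$\Delta_\perp F\ge\theta\phi G\Big[\theta\Big(1-\frac1N\Big)-\frac1b-\frac{2\theta R}{bN}\Big]\ge cG .$$
Each of $\partial_\Sigma F$, $\partial_\Sigma^2F$ and $N\partial_jF$ is at most $C\ell^Ce^{\theta R}$ in absolute value. Therefore
$$\pi(G)\le C\ell^Ce^{\theta R-\ell}.\tag{5}$$

First take $\theta=1/(2K)$ and $b=3K$. Since $m_2\le R\bar y$, the exponential factor in $G$ is at least $e^{-\ell/4}$. So (5) gives $\pi([(\bar y-3K)^+]^3)\to0$. By Lemma 2(a,b), $g^+$ is stochastically smaller than $\mathsf e$. Hence $\pi(g^2)$ is bounded, and by Lemma 3 so is $\pi(m_2)$.

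Next take any $b>\rho$, and $\theta>1/b$ with $\theta\rho<1$. The right side of (5) tends to zero. Since $m_2$ is tight under $\pi$, it follows that $\pi(g<-\rho-\delta)\to0$ for every $\delta>0$. By Lemma 2(b), the same holds under $\beta$.

The opposite bound $\beta(g>-\rho+\delta)\to0$ follows from (a) if $\rho>0$, and from Lemma 2(a) if $\rho=0$. Thus $g\to-\rho$ in probability under $\beta$, and Lemma 2(b) completes the proof. ∎

### 4.2 Proof of Proposition 2

Let $P_N$ be the empirical law of $|x_1|,\dots,|x_N|$. Since $\pi(m_2)$ is bounded, the pair $(g,P_N)$ is tight. In any subsequential limit $(g,P)$, the random measure $P$ has mean $\bar y:=|g|$. By Proposition 1, $g$ has the law of $\mathsf e-\rho$, so $\bar y>0$ almost surely. We show that $P$ is exponential.

Let $\chi\ge0$ be smooth, with compact support in $(0,\infty)$ or in $(-\infty,0)$. Put $\mathbf y=\mathbf x$ in the first case and $\mathbf y=-\mathbf x$ in the second. In both cases the boundary condition is $B_jF\le0$ at $y_j=0$, with derivatives in $\mathbf y$. For real $u\ne0$ and $s>0$, let
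$$\phi_u=\operatorname{av}(e^{iu\mathbf y}),\qquad\psi_s=\operatorname{av}(e^{-s\mathbf y}).$$
We use the same symbols for the corresponding transforms of $P$. Our two test functions are
$$F_1=\chi(g)\,|\phi_u-1|^2,\qquad F_2=\chi(g)\Big[\frac{1-\psi_s}{s}+\frac{m_2}{2\bar y}\Big].$$
At $y_j=0$ we have $B_j\phi_u=-iu(\phi_u-1)$, so $B_jF_1=0$. Also $B_jF_2=-\chi\psi_s\le0$. Direct differentiation gives
$$\Delta_\perp F_1=-2u^2\chi\,\big(|\phi_u|^2-\operatorname{Re}\phi_u\big)+O(1/N),\tag{6}$$
$$\Delta_\perp F_2=(1-\tfrac1N)\,\chi\,\big(1/\bar y-s\psi_s\big).\tag{7}$$
All other terms in (2) are $O(\kappa(1+R))$ and so tend to zero. Here we use that $\pi(m_2)$ is bounded and that $m_2\le R\bar y$ under $\beta$.

Apply (2) to $\pm F_1$ and to $F_2$, and pass to the limit. Since $\chi$ is arbitrary,
$$\mathbb E\big[|\phi_u|^2\mid g\big]=\mathbb E[\operatorname{Re}\phi_u\mid g],\tag{8}$$
$$\bar\psi_s:=\mathbb E[\psi_s\mid g]\le\frac1{s\bar y}.\tag{9}$$
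By continuity, these hold almost surely for all $u$ and $s$ at once.

Put $Z_u=(1-iu\bar y)\phi_u-1$. Expanding the square and using (8),
$$\mathbb E\big[|Z_u|^2\mid g\big]=\mathbb E\Big[\int\big(u^2\bar y^2\cos uv+1-\cos uv-2u\bar y\sin uv\big)\,P(dv)\ \Big|\ g\Big].$$
Integrate over $u\in\mathbb R$ against $du/[\pi u^2(1+u^2/s^2)]$, where $\pi$ now denotes the number. The functions $u^2\cos uv$, $1-\cos uv$ and $u\sin uv$ integrate, respectively, to
$$se^{-sv},\qquad v-\frac{1-e^{-sv}}s,\qquad1-e^{-sv}.$$
Fubini's theorem applies because $P$ has mean $\bar y$. By (9),
$$\int\frac{\mathbb E[|Z_u|^2\mid g]}{\pi u^2(1+u^2/s^2)}\,du=\bar y^2s\bar\psi_s+\bar y-\frac{1-\bar\psi_s}s-2\bar y(1-\bar\psi_s)\le2\bar y\bar\psi_s\le\frac2s .$$
The left side is nonnegative and increases with $s$, so it is zero. Hence $\phi_u=1/(1-iu\bar y)$, and $P$ is exponential with mean $\bar y$.

By exchangeability, $(x_1,\dots,x_d)$ is distributed as a sample without replacement from the coordinates of $\mathbf x$. This is within $d^2/N$, in total variation, of a sample with replacement. All coordinates have the sign of $g$, and the proposition follows. ∎

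### 4.3 Proof of Theorem 1

Let $J(\mathbf x)=\min(x_1,\dots,x_d)$.

**Step 1: the limit $T\to\infty$.** Fix $N$ and $\epsilon$, and let $0$ be an update time. Since $r\le W(0)$, Lemma 1(b) bounds an exponential moment of $(\mathbf Q(0),r)$ uniformly in $T$. Every sequence $T\to\infty$ therefore has a subsequence along which this pair converges in law. Let $\gamma_\epsilon$ be the limit law of $r$.

During a period the threshold is fixed. By Lemma 1(b), both $(r,\mathbf Q(T))$ and $(r,\mathbf Q(t))$, with $t$ uniform in the period, converge with all moments to the following law $\mathbb P_\epsilon$. The threshold has law $\gamma_\epsilon$, and given $r$, the vector $\mathbf Q$ is in the steady state for the fixed threshold $r$.

Put $R=r/w$. Successive thresholds have the same law, so by exchangeability
$$R+J(\mathbf X)\ \text{ and }\ R\ \text{ have the same law under }\mathbb P_\epsilon.\tag{10}$$
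All moments of $R$ and $\mathbf X$ are bounded as $\epsilon\to0$. It suffices to prove the theorem for an arbitrary choice of these laws $\mathbb P_\epsilon$.

**Step 2: the limit $\epsilon\to0$.** Fix $K$. Under a fixed threshold $r\le Kw$, the steady-state probability that $Q_1\le\delta w$ tends to zero, uniformly in $r$, as $\epsilon\to0$ and then $\delta\to0$. Otherwise some limit pair would contradict Lemma 2(d).

The new threshold is at least $\min_nQ_n$. So (10), a union bound and the tightness of $R$ give
$$\lim_{\delta\to0}\limsup_{\epsilon\to0}\mathbb P_\epsilon(R\le\delta)=0.$$

Now let $\Lambda(R,\mathbf x)$ be continuous and polynomially bounded. We claim that
$$\pi(\Lambda(R,\cdot))\le0\text{ for all limit pairs with }R>0\quad\Longrightarrow\quad\limsup_{\epsilon\to0}\mathbb E_\epsilon\Lambda(R,\mathbf X)\le0.\tag{11}$$
Indeed, by the subsequence statement in Lemma 2, the conditional mean of $\Lambda$ given $R$ is at most $o(1)$, uniformly for $R\in[\delta,K]$. By the Cauchy–Schwarz inequality, the other values of $R$ contribute arbitrarily little when $\delta$ is small and $K$ is large.

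**Step 3: the drift of the threshold.** Put $R_*=\rho_d\ell$ and
$$\Lambda_0=(R+J-R_*)^2-(R-R_*)^2,\qquad\omega(\rho)=\tfrac1d\min\{|\rho-\rho_d|^2,|\rho-\rho_d|\}.$$
We show that there are $\delta_N\to0$ such that every limit pair with $R>0$ satisfies
$$\pi(\Lambda_0)\le\ell\,\big(\delta_N-\omega(R/\ell)\big).\tag{12}$$

Suppose first that $R\le64\ell$. By compactness it is enough to consider sequences with $R/\ell\to\rho$. By Proposition 1(b), $\pi(J^2)\le d\,\pi(m_2)$ is bounded. The minimum and maximum of $\mathsf e_1,\dots,\mathsf e_d$ have means $1/d$ and $h_d$. So Proposition 2 gives
$$\pi(J)\to v(\rho):=\tfrac1d\,\mathbb E(\mathsf e-\rho)^+-h_d\,\mathbb E(\rho-\mathsf e)^+=\frac{e^{-\rho}}d-h_d\,(\rho-1+e^{-\rho}).$$
The equation $v(\rho)=0$ is equivalent to (1), and $v'\le-1/d$. Hence
$$\pi(\Lambda_0)/\ell\to2(\rho-\rho_d)\,v(\rho)\le-\omega(\rho).$$

Suppose next that $R\ge64\ell$. Since $J\ge-R$ and $R_*\le R/4$,
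$$\Lambda_0\le-\tfrac12RJ^-+2RJ^++(J^+)^2 .$$
Lemmas 2 and 3 give $\pi(J^+)\le\pi(g^+)\le1$ and $\pi((J^+)^2)\le4$. By Proposition 1(a), for large $N$ we have $\beta(g\le-32)\ge1/2$ for all such pairs. Lemma 2(b) then gives $\pi(J^-)\ge\pi(g^-)\ge15$. Therefore $\pi(\Lambda_0)\le-R\le-\ell\,\omega(R/\ell)$, which proves (12).

**Step 4: conclusion.** By (10), $\mathbb E_\epsilon\Lambda_0=0$. So (11) and (12) give $\limsup_\epsilon\mathbb E_\epsilon\,\omega(R/\ell)\le\delta_N$. It follows that
$$\lim_{N\to\infty}\limsup_{\epsilon\to0}\mathbb E_\epsilon|R/\ell-\rho_d|=0 .$$
Finally, $W/(Nw)=R+g$. We have $\mathbb E_\epsilon g\ge\mathbb E_\epsilon J=0$, and (11) gives $\limsup_\epsilon\mathbb E_\epsilon g\le1$. Since $\mathbb Eq/(Nw)\to1$ and $\ell\to\infty$, the statement about Ratio follows. ∎

For Remark 1, replace $J$ by $g$. Rounding the threshold down to an integer changes $R$ by $O(\epsilon)$, which is negligible. The proof of Lemma 1 applies to this update rule as well. Every bound used above for $J$ holds for $g$, and now $v(\rho)=1-\rho$.

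### 4.4 Proof of Theorem 2

Here constants may depend on $N$. We realize the routing as follows. In each slot, draw a uniform server $I(t)$. The batch joins $I(t)$ unless $\mathcal M$ is nonempty and does not contain $I(t)$. In that case the batch is *diverted* to a uniform member of $\mathcal M$. Put
$$\xi_n(t)=A(t)\mathbf 1\{I(t)=n\}-S_n(t),\qquad\Xi_n(s,t)=\sum_{s\le u<t}\xi_n(u).$$
The vectors $\boldsymbol\xi(t)$ are bounded and i.i.d., with mean $-(\epsilon/N)\mathbf 1$ and covariance at least $\nu^2$ times the identity.

A queue that stays above $r$ receives no diverted batch and wastes no service. A queue that stays at or below $r$ loses no batch. By considering the last visit to each side of $r$, we obtain, for $s\le t$ in one period,
$$Q_n(t)\le\max\Big\{Q_n(s)+\Xi_n(s,t),\ r+A_{\max}+\max_{s\le u\le t}\Xi_n(u,t)\Big\},\tag{13}$$
$$Q_n(t)\ge\min\Big\{Q_n(s)+\Xi_n(s,t),\ r-S_{\max}+\min_{s\le u\le t}\Xi_n(u,t)\Big\}.\tag{14}$$

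**Upper bound.** Put $L=\sqrt T+2(A_{\max}+NS_{\max})$ and $H=L+W$. Lemma 1(b) gives $\mathrm{Gap}\le C/\epsilon$. We may therefore assume that $\epsilon L\le c_*$, where $c_*\le1$ is chosen below. By Lemma 1(c), it suffices to prove that $\overline{\mathbb E}[WU]\le C\epsilon L$.

*A bound on $H^{-2}$.* We have $\log(1+x)\le x-x^2/4$ for $|x|\le1/2$, and $(W'-W)^2\ge(A-S)^2-CU$. The mean drift of $\log H$ is zero, so
$$\overline{\mathbb E}H^{-2}\le C\epsilon/L.\tag{15}$$

*The Lyapunov function.* Let $V=D^4/H^2$. By Lemma 1(a),
$$V'\le\frac{\tilde D^4}{(H+A-S)^2}-\frac{cU\tilde D^4}{H^3}.$$
If $U>0$, then $\mathbf Q+\mathbf A-\mathbf S$ has a negative coordinate. If also $W\ge L$, this gives $\tilde D\ge(W+A-S)/N\ge H/(4N)$.

Expand the first term to second order around $\mathbf Q$. Since $D\le W$, the Hessian is $O((1+D^2)/H^2)$. Using Lemma 1(a) for the first-order term, and the fact that $V$ has zero mean drift, we get
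$$\overline{\mathbb E}[WU;W\ge L]+\overline{\mathbb E}[D^3H^{-2};\text{mixed}]\le C\,\overline{\mathbb E}\big[(1+D^2+\epsilon D^3)H^{-2}\big].$$
Let $\Theta=\overline{\mathbb E}[D^3H^{-2}]$. For $\eta>0$ we have $1+D^2\le\eta D^3/L+C_\eta L^2$. With (15), this gives
$$\overline{\mathbb E}[WU;W\ge L]+\overline{\mathbb E}[D^3H^{-2};\text{mixed}]\le C(\eta+c_*)\,\Theta/L+C_\eta\epsilon L.\tag{16}$$

*Comparison with the update time.* Let $0\le t-s\le T$. By Lemma 1(a), the drift of $D^{2k}$ is at most $C(1+D^{2k-2})$ for $k=1,2,3$. Hence $\mathbb E[D(t)^6\mid\mathcal F_s]\le C(D(s)+L)^6$.

Also $H(s)/H(t)\le1+|\sum_n\Xi_n(s,t)|/L$. The right side is independent of $\mathcal F_s$, and it has bounded moments because $\epsilon T\le L$. If $0$ is an update time, the Cauchy–Schwarz inequality and (15) now give
$$\Theta\le C\,\mathbb E\big[(D(0)+L)^3H(0)^{-2}\big],\qquad\mathbb EH(0)^{-2}\le C\,\overline{\mathbb E}H^{-2}\le C\epsilon/L.\tag{17}$$

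*Counting mixed slots.* Suppose that $D(0)\ge KL$, and let $j$ be a shortest queue. For a suitable constant $K_0$, the following events occur together with probability at least $c$:

- server $j$ is sampled, so that $r=Q_j(0)$;
- $|\Xi_n(0,t)|\le K_0L$ for all $n$ and all $t\le T$;
- $\Xi_j(0,T)\le-\sqrt T$, a condition that we omit when $T$ is below a suitable constant.

On these events, (13) shows that no queue rises by more than $CL$. The total falls by at most $NK_0L$, so no queue falls by more than $CL$ either. If $K$ is large, then throughout the period $D(t)\ge D(0)/2$, $H(t)\le CH(0)$, and some queue is above $r$.

Thus all the $k\ge1$ slots of the period with $Q_j\le r$ are mixed. Queue $j$ receives diverted batches only in these slots, and it is empty after any slot in which it wastes service. Hence
$$r-(k+1)S_{\max}\le Q_j(T)\le r+\Xi_j(0,T)+kA_{\max}+(k+1)S_{\max}.$$
It follows that $k\ge cL$. For bounded $T$, this already follows from $k\ge1$. By (17),
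$$\overline{\mathbb E}[D^3H^{-2};\text{mixed}]\ge\frac cL\,\mathbb E\big[D(0)^3H(0)^{-2};D(0)\ge KL\big]\ge\frac{c\Theta}L-C\epsilon L .$$
Choose $\eta$ and $c_*$ small and substitute this into (16). Since $\overline{\mathbb E}[WU;W<L]\le\epsilon L$, the upper bound follows.

**Lower bound.** Now put $L=\lfloor\min\{\sqrt{T/3},1/\epsilon\}\rfloor$. Since $\mathrm{Gap}\ge0$, we may assume that $L$ is large. By Lemma 1(c), it suffices to prove that $\overline{\mathbb E}[WU]\ge c\epsilon L$.

Fix $\delta>0$ and a continuous path in $\mathbb R^N$ that starts at $\mathbf 0$. Over $L^2$ slots, the walk $\boldsymbol\Xi/L$ stays within $\delta$ of this path in every coordinate, with probability bounded below. This follows from Donsker's theorem and the full support of nondegenerate Brownian motion, because $\epsilon L\le1$. We then say that the walk *follows* the path.

*Claim A. From any state $L^2$ slots before an update, the new threshold is at least $c_0L$ with probability at least some $p_*>0$, where $c_0=1/(9N)$.*

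Let the walk follow $t\mapsto t\mathbf 1$, with $\delta=1/(16N)$. If $r\ge L/(4N)$, then (14) shows that every queue ends at or above $c_0L$.

If $r<L/(4N)$, then by (13) the increment of each $Q_n$ exceeds that of $\Xi_n$ by at most $r+A_{\max}+\delta L$. These excesses sum to the unused service, which is nonnegative. So every queue ends at or above $(1-\delta)L-N(r+A_{\max}+\delta L)\ge L/2$.

*Claim B. Suppose that $r\ge c_0L$, $W\le KL$, and at least $2L^2$ slots remain in the period. Then $\sum WU$ over the next $2L^2$ slots has mean at least $c_KL^2$.*

Put $b=c_0/8$. With probability bounded below, $\sum_n\Xi_n$ falls by at least $(K+1)L$ in the first $L^2$ slots. On this event, either $W$ falls to $2bL$ or below, or at least $L$ units of service are wasted while $W>2bL$. The second alternative gives $\sum WU\ge2bL^2$.

From the first time that $W\le2bL$, let the walk follow a two-stage path, with $\delta=b/8$. First, coordinate $2$ rises by $b$. Then coordinate $1$ falls by $4b$. No queue exceeds $4bL\le r$, so no batch is diverted. In the second stage, server $1$ wastes at least $bL$ units while $Q_2\ge bL/2$. This proves the claim.

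*The case $\epsilon^2T\ge3$.* Here $L=\lfloor1/\epsilon\rfloor$. By Lemma 1(b), we can choose $K$ so that $\mathbb P(W>KL)\le p_*/2$ in every slot. A period contains at least $T/(4L^2)$ disjoint blocks of $2L^2$ slots. By Claim A, each block starts in a state covered by Claim B with probability at least $p_*/2$. Hence $\overline{\mathbb E}[WU]\ge c\ge c\epsilon L$.

*The case $\epsilon^2T<3$.* Here $3L^2\le T\le4L^2$. If $\overline{\mathbb E}[U;W>L]\ge\epsilon/2$, we are done. Otherwise, let $\tau$ be the first time in $[0,T)$ with $W\le L$. The mean service wasted from $\tau$ to $T$ is then at least $\epsilon T/2$.

Given $\mathcal F_\tau$, this mean is at most $\mathbb E[W(T)\mid\mathcal F_\tau]+\epsilon T\le CL$, by Lemma 1(b). So $\tau$ exists with probability at least $c\epsilon L$. Given $\mathcal F_\tau$, Claim A and Lemma 1(b) show that at time $2T$ we have $r\ge c_0L$ and $W\le KL$ with probability at least $p_*/2$, for large $K$. Claim B now gives $T\,\overline{\mathbb E}[WU]\ge c\epsilon L\cdot L^2$, as required. ∎

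## 5 Conclusion

For a fixed number of identical servers with non-constant service, JBT-$d$ is heavy-traffic delay optimal exactly when $T=o(\epsilon^{-2})$. When $T\to\infty$ first, the sampled threshold climbs, and the heavy-traffic delay is asymptotically $\rho_d\ell_N$ times the optimum as $N$ grows. A suitable threshold that is never updated is optimal [2], so rare adaptation can be worse than none by an unbounded factor.

Theorem 1 gives no rate of convergence in $N$. We have also not shown that its constant applies along every sequence with $\epsilon^2T\to\infty$. These questions remain open, as do heterogeneous servers and sample sizes that grow with $N$.

## Appendix

### A Proof of Lemma 1

(a) Outside mixed slots, $\mathbf Q_\perp\cdot\mathbf p=0$. In a mixed slot, the mean queue outside $\mathcal M$ exceeds the mean queue in $\mathcal M$ by at least $(Q_{\max}-Q_{\min})/N$. Hence
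$$\mathbf Q_\perp\cdot\mathbf p\le-(Q_{\max}-Q_{\min})/N^2\le-cD .$$
Since $Q_n'U_n=0$, we have $\mathbf Q'_\perp\cdot\mathbf U=-W'U/N\le0$. So $\tilde D^2=\|\mathbf Q'_\perp-\mathbf U_\perp\|^2\ge D'^2$.

(b) Let $f$ be even and convex. Then $f(x^+)\le f(x)$, and $\mathbb E[f(x+A-S_1)-f(x-S_1)]$ is nondecreasing in $x$. The probabilities $p_n$ are nonincreasing in $Q_n$. Chebyshev's sum inequality therefore gives
$$\mathbb E\Big[\sum_nf(Q_n')\ \Big|\ \mathcal F_t\Big]\le\sum_n\mathbb E\big[f(Q_n+\xi_n)\mid\mathcal F_t\big],$$
with $\xi_n$ as in Section 4.4. The choice $f(x)=x^2$ proves the first statement.

Next take $f(x)=\cosh\theta x$, with $\theta$ a small multiple of $\epsilon$. We have $\mathbb E\cosh\theta\xi_n\le1+C\theta^2$ and $\mathbb E\sinh\theta\xi_n\le-\theta\epsilon/(2N)$. Since $\sinh\ge\cosh-1$ on $[0,\infty)$, the right side is at most
$$(1-c\epsilon^2)\sum_nf(Q_n)+C\epsilon^2 .$$
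Slots with $A=0$ and all $S_n\ge1$ have positive probability. So $\mathbf 0$ is reachable from every state, and the chain can stay there. Foster's criterion gives a unique steady state and convergence to it, at the update times in the case of JBT-$d$. Iterating the drift bound gives $\mathbb E\sum_nf(Q_n)\le C$ in every slot, and hence the exponential moment.

(c) The mean drift of $W$ is zero, so $\overline{\mathbb E}U=\epsilon$. Squaring $W'-U=W+A-S$ gives
$$2\epsilon\,\overline{\mathbb E}W=\mathbb E(A-S)^2+2\overline{\mathbb E}[W'U]-\overline{\mathbb E}U^2 .$$
The same identity holds for the pooled queue, where the middle term is zero. Since $U$ and $W'-W$ are bounded, both remaining claims follow. ∎

### B Proof of Lemma 2

**Moments.** Lemma 1(b) bounds all moments of $\mathbf X$. By convexity, $W'^{\,k+1}\ge W^{k+1}+(k+1)W^k(A-S+U)$. Hence $\mathbb E[W^kU]\le\epsilon\,\mathbb EW^k$, which bounds all moments of $\beta_\epsilon$. This proves the subsequence statement.

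**Part (a).** Exchangeability follows from the uniqueness of the steady state. If $U_j>0$, then $Q_j<S_{\max}$, so $x_j=-R$ under $\beta$.

For the support we follow the idea of [2]. Let $G_{ij}=\min(Q_i-r,\ r-Q_j)$. When $G_{ij}>S_{\max}$, the first term has drift $-\mu$, and the second has drift at most $\mu-\lambda/(N-1)\le-c$. So $G_{ij}$ has drift at most $-c$ there, and its increments are bounded. As in [11], for small $\theta>0$ this gives
$$\mathbb E[e^{\theta G'_{ij}}\mid\mathcal F_t]\le(1-c)e^{\theta G_{ij}}+C .$$
Hence $M=\max_{i,j}G_{ij}^+$ satisfies $\mathbb Ee^{\theta M}\le C$, uniformly in $r$ and $\epsilon$. The distance from $\mathbf X$ to $O_+\cup O_-$ is at most $\sqrt NM/w$. Since $\mathbb P(M>\delta w)=o(\epsilon)$ for every $\delta>0$, both $\pi$ and $\beta$ are carried by $O_+\cup O_-$. This proves (a).

**An expansion.** Put $a=\zeta/N+N\mu^2$, so that $a\kappa=\zeta/N^2$. Then
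$$\mathbb E\boldsymbol\xi\boldsymbol\xi^{\mathsf T}\to aI-\mu^2\mathbf 1\mathbf 1^{\mathsf T}=a\big(I-\tfrac1N\mathbf 1\mathbf 1^{\mathsf T}+\kappa\mathbf 1\mathbf 1^{\mathsf T}\big).$$
Expand $\mathbb E[F(\mathbf X')-F(\mathbf X)]=0$ to second order and multiply by $2w^2/a$. This gives
$$0=\mathbb E\mathcal LF(\mathbf X)+\kappa\beta_\epsilon(N\partial_jF)+\frac{2\lambda w}a\,\mathbb E\sum_n\big(p_n-\tfrac1N\big)\partial_nF(\mathbf X)+\mathrm{err}.\tag{18}$$
The error has two sources. One is the Taylor remainder, which vanishes by continuity of the Hessian and the moment bounds. The other is the replacement of $\mathbf Q'-\mathbf Q$ by $\boldsymbol\xi$ in the second-order term. These vectors differ only if the slot is mixed or $U>0$, and $\mathbb P(U>0)\le\epsilon$. So $\mathrm{err}\to0$ provided that $\mathbb P(\text{mixed})\to0$.

If $F$ depends only on $g$, this proviso is not needed, because the coordinate sums of the two vectors differ only by $U$. The third term of (18) is then zero.

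**Part (b).** Take the real and imaginary parts of $F=e^{iug}$ in (18). We obtain $\pi(e^{iug})=\beta(e^{iug})/(1-iu)$, which is (b). In particular, $\pi(g=0)=0$.

**Part (c).** The mean drift of $D^2$ is zero, so Lemma 1(a) gives $\mathbb E[D;\text{mixed}]\le C$. In a mixed slot, $|g|\le D/w$. Hence
$$\mathbb P(\text{mixed})\le C/K+\mathbb P(|g|\le K/w)$$
for every $K$. It follows that $\mathbb P(\text{mixed})\to0$.

In a mixed slot,
$$\sum_n\big(p_n-\tfrac1N\big)\partial_nF=\frac1{N|\mathcal M|}\sum_{j\in\mathcal M}B_jF=-\frac1{N|\mathcal M|}\sum_{j\notin\mathcal M}B_jF .$$
If $M=r-Q_{\min}$, compare $\mathbf X$ with $\mathbf X\vee\mathbf 0$, where the middle expression is nonpositive by hypothesis. Otherwise $M=Q_{\max}-r$, and we compare $\mathbf X$ with $\mathbf X\wedge\mathbf 0$, where the last expression is nonpositive.

In both cases the two points are within $\sqrt NM/w$ of each other. So the third term of (18) is at most $C\,\mathbb E[M(1+\|\mathbf X\|)^C;\text{mixed}]$, which tends to zero by Hölder's inequality. This proves (2).

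**Part (d).** For $0<\delta\le1$, let $f_\delta(x)=\sqrt{\delta^2+(x+R)^2}$ and
$$F=\frac N2m_2-\frac{g^2}{1+g^2}f_\delta(x_1).$$
On $O_\pm\cap\{x_j=0\}$ we have $\pm B_jF\le-N|g|+Ng^2/(1+g^2)\le0$, so (2) applies. All terms in (2) that do not contain $f_\delta''$ are bounded uniformly in $\delta$. Therefore
$$\pi\Big(\frac{g^2}{1+g^2}f_\delta''(x_1)\Big)\le C .$$
Since $f_\delta''\ge0$ and $f_\delta''(-R)=1/\delta$, letting $\delta\to0$ gives $\pi(x_1=-R,\ g\ne0)=0$. As $\pi(g=0)=0$, this proves (d). ∎

### C Proof of Lemma 3

Let $F=4gm_3-3m_2^2$. Direct differentiation gives
$$N\partial_jF=4m_3+12gx_j^2-12m_2x_j,\qquad\partial_\Sigma F=4m_3,$$
$$\partial_\Sigma^2F=12m_2,\qquad\sum_j\partial_j^2F=24g^2-12m_2 .$$
So $B_jF=0$ at $x_j=0$. Since $\kappa<1/N$,
$$\mathcal LF\le24g^2-12m_2-4\kappa m_3 .$$

We may apply (2) to each orthant separately. To do so, multiply $F$ by a smooth function of $g/\|\mathbf x\|$ that equals one near the chosen orthant and zero near the other. The product is homogeneous of degree four, and hence is $C^2$ at the origin.

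On $O_+$ we have $m_3\ge0$, and the $\beta$ term vanishes. Therefore $\pi(m_2;O_+)\le2\pi((g^+)^2)\le2\,\mathbb E\mathsf e^2=4$, by Lemma 2(a,b).

On $O_-$, where $\mathbf x\ge-R\mathbf 1$, we have $-Rm_2\le m_3\le0$ and $m_2\le-Rg$. At $x_j=-R$ these bounds give $N\partial_jF\le0$. Hence
$$0\le\pi\big(24g^2-(12-4\kappa R)m_2;\,O_-\big),$$
which proves the second claim. ∎
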